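\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\bp}{{\bm p}}
\newcommand{\bq}{{\bm q}}
\newcommand{\bc}{{\bm c}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bbf}{{\bm f}}
\newcommand{\bC}{{\bm C}}
\newcommand{\one}{{\mathds 1}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\id}{\operatorname{id}}

\begin{document}

\title{\huge Stability and Chaos in Repelling Models of Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonlinear Markov chains in which the probability of staying at a state decreases with the mass of that state, and ask what such a repelling rule can do when the influence network is arbitrary. For rules with log-concave outflow, the equilibrium is globally stable on every irreducible aperiodic network if and only if, of any two states, the more probable one always retains at least as much mass. For the rule $e^{-\gamma x}$ this means $\gamma\le2$, and for the rule $1-\gamma x$ it covers the whole admissible range $\gamma\le1$. Each range is twice the one known from $\ell_1$-contractivity. For $\gamma$ slightly above $4$, the exponential rule has a chaotic attractor on a suitable four-state network; the proof uses a published computer-assisted theorem on the Shimizu--Morioka system. If $\gamma$ and the network may be chosen freely, the second iterate of the exponential model reproduces any smooth vector field on any ball, with arbitrarily small $C^1$ error. Both constructions use positive doubly stochastic networks, on which the uniform distribution is the only equilibrium.
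\end{abstract}

\noindent{\bf Keywords:} nonlinear Markov chains, opinion dynamics, global stability, Lorenz attractor, realization of vector fields.

\section{Introduction}

In models of reflected appraisal, the weight that individuals give to their own opinion responds to their current influence \cite{jia,xu}. Askarzadeh, Fu, Halder, Chen and Georgiou \cite{source} cast this feedback as a nonlinear Markov chain \cite{kolokoltsov} on $n\ge2$ states. A state of probability $x$ keeps a fraction $r(x)$ of its mass and distributes the rest according to a row-stochastic influence matrix $\bC$. We write
\[
h(x)=x\,r(x),\qquad g(x)=x-h(x)
\]
for the \emph{retained mass} and the \emph{outflow}, and apply scalar functions to vectors entrywise. The distribution then evolves on the simplex $\cS_{n-1}$ by
\begin{equation}\label{eq:model}
\bp(t+1)=\bbf(\bp(t)),\qquad \bbf(\bp)=h(\bp)+\bC^Tg(\bp).
\end{equation}
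The matrix $\bC$ is always primitive (irreducible and aperiodic), and $\bc$ is its stationary distribution.

We call a continuously differentiable $r:[0,1]\to[0,1]$ \emph{repelling} if it is nonincreasing and $r(x)<1$ for $x>0$. The two examples in \cite{source} are
\begin{subequations}
\begin{align}
r(x)&=e^{-\gamma x}, &&\gamma>0,\label{eq:exp}\\
r(x)&=1-\gamma x, &&0<\gamma\le1.\label{eq:lin}
\end{align}
\end{subequations}
Both have exactly one fixed point on every network. It is shown in \cite{source}, by $\ell_1$-contractivity, that this point attracts every orbit when $\gamma\le1$ in \eqref{eq:exp}, and that it is attractive when $\gamma\le\frac12$ in \eqref{eq:lin}. Larger gains are treated under conditions on $\bC$ or by examples, one of which has a $2$-cycle at $\gamma=4$. Chaos is mentioned in the introduction of \cite{source}, but no instance is given.

A repelling rule acts to even out influence, and it never creates a second equilibrium. One might therefore expect that, at worst, it overshoots and oscillates. We ask: \emph{which repelling rules are stable on all networks, and how complicated can the dynamics be for those that are not?}

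Existing results do not settle either part. Ergodicity criteria of Dobrushin type, including their recent multistep forms \cite{butkovsky,shchegolev,hsu}, are sufficient conditions that weigh the nonlinearity against the mixing of the particular chain. For a different class of walks, biased by the mass at the destination, monotone rules have produced period doubling and quasi-periodicity \cite{skardal1,skardal2}, and chaos has been found numerically for non-monotone rules \cite{chitrakar}.

The paper is organized as follows. Section~\ref{sec:stab} gives a necessary and sufficient condition for stability on all networks when $g$ is log-concave (Theorem~\ref{thm:stab}). Section~\ref{sec:flows} collects tools for embedding flows in stochastic maps. Section~\ref{sec:exp} treats the exponential rule. Its stability threshold is $\gamma=2$ (Proposition~\ref{prop:exp}). On suitable networks it is chaotic for $\gamma$ slightly above $4$ and for all large $\gamma$ (Theorem~\ref{thm:chaos}). As $\gamma$ and the network vary, it approximates every smooth flow (Theorem~\ref{thm:univ}). Section~\ref{sec:lin} shows that the linear rule is always stable, and Section~\ref{sec:concl} lists open questions.

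\section{Stability on every network}\label{sec:stab}

Let $r$ be repelling. Then $g'\ge1-r>0$ on $(0,1]$. Since $g(x)/x$ is nondecreasing,
\begin{equation}\label{eq:super}
g(x)+g(y)\le g(x+y)\quad\mbox{for }x+y\le1.
\end{equation}
As in \cite{source}, $\bp$ is fixed exactly when $g(\bp)=\kappa\bc$ for some $\kappa$. Put $\bq^\kappa=g^{-1}(\kappa\bc)$. Its total mass increases continuously from $0$ to at least $1$ as $\kappa$ runs from $0$ to $g(1)/\max_ic_i$. Hence there is one fixed point $\bp^\star=\bq^{\kappa^\star}$, and its entries are positive.

\begin{thm}\label{thm:stab}
Let $r$ be repelling, with $g$ log-concave on $(0,1]$. The following are equivalent:
\begin{itemize}
\item[(a)] For every $n$ and every primitive $\bC$, the point $\bp^\star$ attracts all of $\cS_{n-1}$ and is locally exponentially stable.
\item[(b)] No positive $3\times3$ matrix $\bC$ gives an orbit of least period two.
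\item[(c)] The retained mass satisfies
\begin{equation}\label{eq:rank}
h(x)\le h(y)\quad\mbox{whenever }0\le x\le y,\ x+y\le1.
\end{equation}
\end{itemize}
\end{thm}

Condition \eqref{eq:rank} allows $h$ to decrease beyond $\frac12$, so $\bbf$ need not preserve order. The next lemma shows that order is still preserved relative to a state whose outflow the rest of the network could replace.

\begin{lemma}\label{lem:order}
Let $r$ be as in Theorem~\ref{thm:stab}, assume \eqref{eq:rank}, and let $0<a\le1$.
\begin{itemize}
\item[i)] If $0\le x<y\le1$ and $a\,g(x)\le g(1-y)$, then $a\,(g(y)-g(x))\le y-x$.
\item[ii)] If $0<y<1$ and $a\,g(y)\le g(1-y)$, then $a\,g'(y)\le1$.
\end{itemize}
Both conclusions are strict when $a<1$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:rank} gives $g(y)-g(x)\le y-x$ if $x+y\le1$, and $g'(y)\le1$ if $y\le\frac12$. This settles i) and ii), respectively, in those cases.

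In the remaining cases $s:=1-y$ is less than $y$, and the hypothesis forces $g(s)>0$. The function
\[
\Psi(t)=g(t)\,\bigl(y-t+g(s)\bigr),\qquad s\le t\le y,
\]
is positive and strictly log-concave. By \eqref{eq:rank} for the pair $(s,y)$,
\[
\Psi(s)\ge g(s)g(y)=\Psi(y).
\]
Hence $\Psi(x)>\Psi(y)$ for $s<x<y$, and $\Psi'(y)<0$. These inequalities read
\[
g(s)(g(y)-g(x))<g(x)(y-x),\quad g(s)g'(y)<g(y).
\]
Now use $a\,g(x)\le g(s)$ in the first and $a\,g(y)\le g(s)$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Clearly (a) implies (b).

\emph{(c) implies (a).} Define the continuous function
\[
\kappa(\bp)=\min_i\, g(p_i)/c_i .
\]
If $\bp\ne\bp^\star$, then $p_i<p_i^\star$ for some $i$, so $\kappa(\bp)<\kappa^\star$.

Fix $\kappa\in[0,\kappa^\star]$, write $\bq=\bq^\kappa$, and let $\bp\in\cS_{n-1}$ satisfy $\bp\ge\bq$. Put $a_j=1-C_{jj}\in(0,1]$. Stationarity of $\bc$ and \eqref{eq:super} give
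\begin{equation}\label{eq:balance}
a_jg(q_j)=\sum_{i\ne j}C_{ij}g(q_i)\le\sum_{i\ne j}g(p_i)\le g(1-p_j).
\end{equation}
The equality in \eqref{eq:balance} also gives
\begin{align*}
f_j(\bp)-q_j={}&\bigl[p_j-q_j-a_j(g(p_j)-g(q_j))\bigr]\\
&+\sum_{i\ne j}C_{ij}\bigl(g(p_i)-g(q_i)\bigr).
\end{align*}
By Lemma~\ref{lem:order} the bracket is nonnegative, and it is positive if $p_j>q_j$ and $C_{jj}>0$. Thus $\bbf(\bp)\ge\bq$. Moreover, $f_j(\bp)>q_j$ as soon as $p_i>q_i$ and $C_{ij}>0$ for some $i$, where $i=j$ is allowed.

Taking $\kappa=\kappa(\bp)$ shows that $\kappa(\cdot)$ is nondecreasing along orbits. Choose $m$ with $\bC^m$ positive. If $\bp\neq\bp^\star$, then $p_i>q_i$ for some $i$, and $m$ applications of the argument with the same $\bq$ give $\bbf^m(\bp)>\bq$ in every entry. So $\kappa(\bbf^m(\bp))>\kappa(\bp)$. An $\omega$-limit set is invariant and $\kappa(\cdot)$ is constant on it, so it must equal $\{\bp^\star\}$.

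The transposed Jacobian at $\bp^\star$ has off-diagonal entries $C_{ij}g'(p_i^\star)$, diagonal entries $1-a_jg'(p^\star_j)$, and unit row sums. Apply Lemma~\ref{lem:order}\,ii), using \eqref{eq:balance} with $\bp=\bq=\bp^\star$. It shows that this matrix is nonnegative, and positive wherever $\bC$ is. It is therefore primitive, and the Jacobian has spectral radius less than one on the tangent space of the simplex.

\emph{(b) implies (c).} Suppose \eqref{eq:rank} fails. By continuity there are $0<x<y$ with $z:=1-x-y>0$ and $\Delta:=h(x)-h(y)>0$. Let
\[
\bC=\begin{bmatrix}s&1-s-\epsilon&\epsilon\\ 1-s-\epsilon&s&\epsilon\\ \theta&\theta&1-2\theta\end{bmatrix},
\]
where
\[
s=\frac{\Delta}{y-x+\Delta}-\frac\epsilon2,\qquad
\theta=\epsilon\,\frac{g(x)+g(y)}{2g(z)}.
\]
This matrix is positive for small $\epsilon>0$. At $\bp=(x,y,z)^T$ the choice of $\theta$ gives $f_3=z$. Since $g(y)-g(x)=y-x+\Delta$,
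\[
f_1-f_2=\Delta+(1-2s-\epsilon)(y-x+\Delta)=y-x.
\]
Hence $\bbf(\bp)=(y,x,z)^T$, and $\bbf^2(\bp)=\bp$ by symmetry.
\end{proof}

\begin{remark}\label{rem:convex}
If $r$ is convex, then $g=x(1-r)$ is log-concave. This covers \eqref{eq:exp} and \eqref{eq:lin}. If $\bC$ has zero diagonal, then $a_j=1$ and only the first paragraph of the proof of Lemma~\ref{lem:order} is needed. On such networks \eqref{eq:rank} implies global stability for every repelling rule.
\end{remark}

\begin{remark}
Lyapunov functions built from extreme entries or extreme ratios are standard for DeGroot--Friedkin models \cite{jia,xu}. The additional ingredient here is the use of \eqref{eq:balance}, through Lemma~\ref{lem:order}, to compare $\bp$ with $\bq^\kappa$ where $\bbf$ is not monotone.
\end{remark}

\section{Embedding flows in stochastic maps}\label{sec:flows}

To describe the dynamics past the threshold we use a discrete-time version of the realization of vector fields, a method developed for parabolic equations and other dissipative systems \cite{polacik,vakulenko}.

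\begin{definition}\label{def:real}
Let $\cF$ be a family of smooth self-maps of simplices. A $C^1$ vector field $X$ on $\mR^d$ is \emph{realized} by $\cF$ if the following holds for every closed ball $B\subset\mR^d$ and every $\eta>0$. There are a map $F\in\cF$, a $C^1$ embedding $\Phi$ of $\mR^d$ in the hyperplane $\one^T\bp=1$ with $\Phi(B)$ interior to the simplex, a step $0<\tau<\eta$, and a field $\tilde X$ with $\|\tilde X-X\|_{C^1(B)}<\eta$, such that
\begin{itemize}
\item[(a)] $F(\Phi(x))=\Phi(x+\tau\tilde X(x))$ for $x\in B$;
\item[(b)] $\Phi(B)$ has a neighborhood $U$ such that every infinite backward orbit of $F$ contained in $U$ lies on $\Phi(\mR^d)$.
\end{itemize}
\end{definition}

By (a), $F$ acts on the embedded ball as an Euler step of $\tilde X$. Condition (b) expresses transverse attraction: a forward orbit that stays in a compact part of $U$ has its $\omega$-limit set on the manifold.

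\begin{lemma}\label{lem:closure}
Fix a family $\cF$.
\begin{itemize}
\item[i)] The set of realized fields is closed under smooth changes of coordinates in $\mR^d$, and under $C^1$ limits on compact sets.
\item[ii)] Let $X,Y,\psi$ be smooth and independent of $K$. If
\begin{equation}\label{eq:fast}
\dot x=X(x,y),\quad \dot y=Y(x,y)-K(y-\psi(x))
\end{equation}
is realized for all large $K$, then so is $\dot x=X(x,\psi(x))$.
\end{itemize}
\end{lemma}

\begin{proof}
Closure under limits is immediate. For a diffeomorphism $\Theta$, we have $\Theta(x+\tau\tilde X)=\Theta(x)+\tau(D\Theta\,\tilde X+O(\tau))$ in $C^1$ on compact sets. This proves i).

For ii), the change of variable $y\mapsto y-\psi(x)$ lets us assume $\psi=0$. Fix $B$. Let $\chi(x)$ be a smooth compactly supported cutoff equal to one near $B$, and let $B_1$ be the closed unit ball in $y$-space. Realize \eqref{eq:fast} on a ball containing $\operatorname{supp}\chi\times B_1$, with accuracy $\eta'\le\min\{1,1/(2K)\}$. On $\{\chi=1\}\times B_1$ the resulting map agrees with
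\[
T(x,y)=\bigl(x+\tau\chi\tilde X,\ (1-K\tau)y+\tau\chi\tilde Y\bigr),
\]
where $\tilde X,\tilde Y$ are $\eta'$-close to $X,Y$. On $\mR^d\times B_1$, the functions $\chi\tilde X$, $\chi\tilde Y$ and their derivatives are bounded by a constant $L$ independent of $K$.

Take $K\ge10L$ and $\ell=2L/K$. Then $T$ maps $\mR^d\times B_1$ into itself. Its graph transform preserves the functions bounded by $L/K$ with Lipschitz constant at most $\ell$, because $L(1+\ell)^2\le K\ell$. It contracts vertical distances by the factor $1-K\tau+\tau L(1+\ell)$. This is smaller than $1-\tau L(1+\ell)$, which bounds from below the stretching of $x$ along such graphs. Under these inequalities the graph transform theorem \cite{hps,nipp} gives an invariant $C^1$ graph $y=\sigma(x)$ with $|\sigma|\le L/K$ and $\|D\sigma\|\le2L/K$. Since $T$ contracts $|y-\sigma(x)|$, every infinite backward orbit in $\mR^d\times B_1$ lies on this graph.

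The embedding $x\mapsto\Phi(x,\sigma(x))$ satisfies (a) with the field $\tilde X(x,\sigma(x))$, which tends to $X(x,0)$ in $C^1(B)$ as $K\to\infty$. For (b), shrink $U$ to a neighborhood of the new embedded ball that meets the old manifold only inside $\Phi(\{\chi=1\}\times B_1)$. A backward orbit of $F$ in it is the image of a backward orbit of $T$, and so lies on the graph.
\end{proof}

By a \emph{chaotic attractor} we mean a compact, invariant, asymptotically stable set on which the map has positive topological entropy and every orbit has a positive top Lyapunov exponent. Transitivity is not required. If an iterate of $\bbf$ has a chaotic attractor, the union of its images is one for $\bbf$.

Our source of chaos is the Shimizu--Morioka field $X_{\alpha,\lambda}$,
\begin{equation}\label{eq:SM}
\begin{gathered}
\dot x_1=x_2,\qquad \dot x_2=(1-x_3)x_1-\lambda x_2,\\
\dot x_3=-\alpha x_3+x_1^2 .
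\end{gathered}
\end{equation}
Capi\'nski, Turaev and Zgliczy\'nski proved, with computer assistance, that it has a Lorenz attractor for an open set of parameters. The set is born at a bifurcation point with $\lambda/\alpha\approx1.724$ \cite[Theorems 2, 3, 5, 6]{ctz}. With the definitions in \cite[Sections 1.1--1.2]{ctz}, their result contains the following.

\begin{thm}[\cite{ctz}]\label{thm:ctz}
For some $\lambda>\alpha>0$, the flow $\phi_t$ of \eqref{eq:SM} has a bounded open set $\cD\ne\emptyset$ with $\phi_{t_0}(\overline\cD)\subset\cD$ for some $t_0>0$. There is a continuous invariant splitting $N_1\oplus N_2$ over $\cD$, with $\dim N_1=2$, such that
\[
\|D\phi_t|_{N_2}\|\,\|(D\phi_t|_{N_1})^{-1}\|\to0,\quad |\det D\phi_t|_{N_1}|\to\infty
\]
uniformly as $t\to\infty$.
\end{thm}

The robustness of this structure is known \cite{ts,ctz}, and so is the link between area growth and entropy (see, e.g., \cite{saghin}). We prove the form that we need.

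\begin{lemma}\label{lem:chaos}
For these $\alpha,\lambda$ there are a ball $B$, an open set $\cD\subset B$ and $\eta>0$ with the following property. Let $T=\id+\tau\tilde X$ with $0<\tau<\eta$ and $\|\tilde X-X_{\alpha,\lambda}\|_{C^1(B)}<\eta$. Then $T$-orbits from $\overline\cD$ stay in $B$, some iterate $R$ of $T$ maps $\overline\cD$ into $\cD$, and $\bigcap_kR^k(\overline\cD)$ is a chaotic attractor of $R$.
\end{lemma}

\begin{proof}
Replace the set $\cD$ of Theorem~\ref{thm:ctz} by $\phi_{t_0}(\cD)$, so that the splitting is continuous on $\overline\cD$. Consider the cones $\{v_1+v_2:v_i\in N_i,\ |v_2|\le|v_1|\}$. For a large multiple $t$ of $t_0$, the derivative $D\phi_t$ narrows these cones by a factor of $4$ and multiplies area by at least $4$ on every plane inside them. Let $B$ contain $\phi_s(\overline\cD)$, $0\le s\le t$, in its interior.

Put $R=T^{\lfloor t/\tau\rfloor}$. Euler's method converges for the flow and for its variational equation, so $R$ is $C^1$-close to $\phi_t$ near $\overline\cD$ when $\eta$ is small. Thus $R(\overline\cD)\subset\cD$, and $DR$ has the two properties above with $2$ in place of $4$. In particular $\|DR^k\|\ge2^{k/2}$ on $\overline\cD$, which gives positive Lyapunov exponents.

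The map $R$ is injective, because $T$ is injective on $B$. Let $\Sigma\subset\cD$ be a small flat disc whose plane lies in the cones at all of its points. Then $R^k(\Sigma)$ has area at least $2^k\operatorname{area}(\Sigma)$. By uniform continuity of $DR$, there is $\epsilon>0$ such that the difference of two orbits from $\Sigma$ stays in the cones for as long as the orbits stay $\epsilon$-close. Consider a subset of $\Sigma$ whose orbits stay mutually $\epsilon$-close up to time $k$. For small $\epsilon$ its image under $R^k$ is a uniformly Lipschitz graph over a bounded planar set, so the area of the image is bounded independently of $k$. Covering $\Sigma$ therefore takes at least a constant times $2^k$ such subsets. The entropy of $R$ on $\overline\cD$, and hence on $\bigcap_kR^k(\overline\cD)$, is at least $\log2$.
\end{proof}

\section{The repelling exponential model}\label{sec:exp}

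In this section $r(x)=e^{-\gamma x}$.

\subsection{\bf Case $\gamma\le2$, and the loss of stability.}

\begin{prop}\label{prop:exp}
If $0<\gamma\le2$, every orbit converges exponentially fast to $\bp^\star$, for every primitive $\bC$. For each $\gamma>2$, some positive $3\times3$ matrix $\bC$ gives an orbit of least period two.
\end{prop}

\begin{proof}
For $0<x<y$, the inequality $h(x)\le h(y)$ means $\gamma\le\log(y/x)/(y-x)$. The logarithmic mean is at most the arithmetic mean, so the right side is at least $2/(x+y)$. Its infimum over $x+y\le1$ is therefore $2$, approached as $x,y\to\frac12$. Apply Theorem~\ref{thm:stab}.
\end{proof}

The fixed point itself can be unstable for any $\gamma>2$. With two states and $C_{11}=C_{22}=s$, its multiplier is $1-2(1-s)g'(\frac12)$. This is below $-1$ for small $s>0$, since $g'(\frac12)=1+(\frac\gamma2-1)e^{-\gamma/2}$.

For the next two cases we put $\bu=\gamma\bp$. The model becomes
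\begin{equation}\label{eq:scaled}
\bu\mapsto H(\bu)+\bC^T(\bu-H(\bu)),\qquad H(u)=ue^{-u},
\end{equation}
and $\gamma$ is the conserved total mass. Both constructions work near the maximum of $H$, where
\begin{equation}\label{eq:taylor}
H(1+v)=e^{-1}\bigl(1-\tfrac12v^2+\tfrac13v^3\bigr)+O(v^4).
\end{equation}
All error terms below are bounded, together with their first derivatives, on compact sets of the rescaled variables.

\subsection{\bf Case $\gamma$ slightly above $4$.}

\begin{thm}\label{thm:chaos}
There is $\epsilon_0>0$ such that, for every $\gamma\in(4,4+\epsilon_0)$, the map $\bbf$ has a chaotic attractor for some positive circulant $4\times4$ matrix $\bC$. For every sufficiently large $\gamma$, it has a chaotic attractor for some positive doubly stochastic $\bC$.
\end{thm}

On the directed $4$-cycle with $\gamma=4$, the uniform distribution has multipliers $-1,i,-i$. Karatetskaia, Kazakov, Safonov and Turaev \cite{kkst} showed that this bifurcation leads to \eqref{eq:SM} under conditions on the normal form, and we follow that idea. Here the perturbed matrix must also remain stochastic. We therefore carry out the reduction directly; positivity will come from $\lambda>\alpha$.

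\begin{proof}
Take $\alpha,\lambda$ from Theorem~\ref{thm:ctz}, and set
\[
s=\frac4{3\alpha},\qquad \ell=\frac{\lambda s}2,\qquad \rho=-\frac{s^2+\ell^2}{2\sqrt2}.
\]
Write $\gamma=4m$ with $m=1+\delta$, and put $\tau=\delta^2/e$.

\emph{Step 1: Fourier modes.} Index the states modulo $4$ and let $C_{j,j+1+k}=b_k$, with $\sum_kb_k=1$. We specify the weights through $b=\sum_k(-1)^kb_k$ and $A=\sum_ki^kb_k$, so that
\begin{equation}\label{eq:weights}
4b_k=1+(-1)^kb+2\re(Ai^{-k}).
\end{equation}
Composing \eqref{eq:scaled} with a backward shift of the states gives
\[
u_j^+=H(u_{j+1})+\sum_kb_k\bigl(u_{j-k}-H(u_{j-k})\bigr).
\]
The shift commutes with $\bbf$, so the fourth iterate of this map is $\bbf^4$.

Write $u_j=m+(-1)^jw+\re(\xi i^{-j})$ with $w$ real and $\xi$ complex. Let $H_2$ and $H_1$ be the components of $H(\bu)$ that correspond to $w$ and $\xi$. Then
\begin{equation}\label{eq:modes}
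w^+=bw-(1+b)H_2,\quad \xi^+=A\xi-(A+i)H_1 .
\end{equation}
Let $D(w)$ and $E(w)$ be the odd and even parts of $w\mapsto H(m+w)$. Expanding in $\xi$, for $w=O(\delta)$,
\begin{equation}\label{eq:H}
\begin{aligned}
H_2&=D(w)-\tfrac1{4e}\re(\xi^2)+O(\delta|\xi|^2+|\xi|^4),\\
H_1&=D'(w)\,\xi+E'(w)\,\bar\xi+O(|\xi|^3).
\end{aligned}
\end{equation}
Since $H'(m-\delta)=0$, we have $D'(\delta)=E'(\delta)=:P$. Put $\varphi=D(\delta)/\delta$. By \eqref{eq:taylor},
\begin{equation}\label{eq:P}
P=-\tfrac\delta e+2\tau+O(\delta^3),\quad \varphi=-\tfrac\delta e+\tfrac43\tau+O(\delta^3),
\end{equation}
while $D''(\delta)=O(\delta)$ and $E''(\delta)=-1/e+O(\delta)$.

\emph{Step 2: the network.} Define $a=1-\ell\tau+ia_2$ and $\nu$ by
\[
\nu=-\frac{P(a+i)}{1-P},\qquad a_2=|\nu|+\rho\delta\tau .
\]
The right side of the last equation is an $O(\delta)$-Lipschitz function of $a_2$. So there is a unique real solution for small $\delta$, and
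\[
a_2=\sqrt2\,\delta/e+O(\delta^2),\qquad \nu=(1+i)\delta/e+O(\delta^2).
\]
Choose
\[
b=\frac{1+\varphi}{1-\varphi},\qquad A=\frac{a+iP}{1-P}.
\]
Then $b-1=(1+b)\varphi$, $A-(A+i)P=a$ and $-(A+i)P=\nu$. From \eqref{eq:weights} and \eqref{eq:P} we get $b_0=1+O(\delta)$ and
\begin{align*}
4b_1&=2\sqrt2\,\delta/e+O(\delta^2),\\
4b_3&=(4-2\sqrt2)\,\delta/e+O(\delta^2),\\
4b_2&=\frac2{1-\varphi}-\frac{2(1-\ell\tau)}{1-P}
=\frac43\Bigl(\frac\lambda\alpha-1\Bigr)\tau+O(\delta^3).
\end{align*}
As $\lambda>\alpha$, the matrix $\bC$ is positive for small $\delta$.

\emph{Step 3: rescaling.} Choose $\omega$ with $\omega^2=i\nu/|\nu|=e^{3\pi i/4}+O(\delta)$. Introduce real coordinates $x,y,z$ by
\[
w=\delta+\delta^3z,\qquad \xi=\delta^{5/2}\omega\zeta,\qquad \zeta=x+i\delta y .
\]
Then $\re(\xi^2)=-\delta^5x^2/\sqrt2+O(\delta^6)$. By \eqref{eq:modes}--\eqref{eq:P},
\begin{align*}
w^+-w&=(1+b)(\varphi w-H_2)\\
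&=2\Bigl((\varphi-P)\delta^3z-\frac{\delta^5x^2}{4\sqrt2\,e}\Bigr)+O(\delta^6),\\
\xi^+&=a\xi+\bigl(\nu+(1+i)\delta\tau z\bigr)\bar\xi+O(\delta^{13/2}).
\end{align*}
Since $\nu/\omega^2=-i|\nu|$ and $(1+i)/\omega^2=-i\sqrt2+O(\delta)$, the last equation becomes
\[
\zeta^+=a\zeta-i\bigl(|\nu|+\sqrt2\,\delta\tau z\bigr)\bar\zeta+O(\delta^4).
\]
Taking real and imaginary parts, we obtain
\begin{align*}
x^+&=x+\tau\bigl(-\ell x-2\sqrt2\,y+O(\delta)\bigr),\\
y^+&=y+\tau\bigl(-\ell y+(\rho-\sqrt2\,z)x+O(\delta)\bigr),\\
z^+&=z+\tau\bigl(-\tfrac43z-\tfrac1{2\sqrt2}x^2+O(\delta)\bigr).
\end{align*}
The limiting flow satisfies $\ddot x+2\ell\dot x=(s^2+4z)x$. In the linear coordinates
\[
x_1=(\sqrt2/s^3)^{1/2}x,\quad x_2=\dot x_1/s,\quad x_3=-4z/s^2
\]
its vector field is $sX_{\alpha,\lambda}$. Hence, in these coordinates,
\[
\bbf^4=\id+4s\tau\bigl(X_{\alpha,\lambda}+O(\delta)\bigr)
\]
in $C^1$ on any fixed ball. Lemma~\ref{lem:chaos} applies for all small $\delta>0$, which proves the first claim.

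\emph{Step 4: large gains.} Every sufficiently large $\gamma$ equals $k\gamma_0$ for an integer $k$ and some $\gamma_0\in(4,4+\epsilon_0)$. Take the matrix $\bC$ built for $\gamma_0$ and replace each state by $k$ copies, using $\bC\otimes\frac1k\one\one^T$. Where the copies have equal masses, \eqref{eq:scaled} is the four-state system. Two copies always receive the same inflow, so their difference $u-u'$ is mapped to $H(u)-H(u')$. This is a contraction near the attractor, since $|H'|<1$ on $(0,\infty)$. Consider the points whose averages over copies lie in the trapping region $\overline\cD$, and whose copies differ by at most a small constant. The iterate of $\bbf$ that corresponds to $R$ maps this set into its interior. The maximal invariant subset is the four-state attractor, which therefore remains a chaotic attractor.
\end{proof}

\subsection{\bf Case of unrestricted $\gamma$.}

\begin{thm}\label{thm:univ}
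Let $\cF$ consist of the maps $\bbf^2$ for the rule \eqref{eq:exp}, with any $\gamma>0$ and any positive doubly stochastic $\bC$ of any size. Then $\cF$ realizes every $C^1$ vector field on $\mR^d$, for every $d$.
\end{thm}

\begin{proof}
\emph{Step 1: weakly coupled pairs.} Let $J$ be any real $N\times N$ matrix. Take $n=2N$ states $(k,\pm)$, and let $S$ be the permutation that swaps the two states of each pair. Set
\[
\bC^T=(1-\epsilon K)S+\frac{\epsilon K}n\one\one^T-\frac\epsilon2\,J\otimes\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
For $K>N\max|J_{kl}|$ and small $\epsilon>0$, this matrix is positive and doubly stochastic, and it commutes with $S$. Let $\gamma=n(1+\epsilon eK/2)$ and write
\[
u_{k,\pm}=1+\epsilon\bigl(\tfrac{eK}2+y_k\bigr)\pm\sqrt\epsilon\,a_k,\qquad \textstyle\sum_ky_k=0 .
\]
By \eqref{eq:taylor}, the half-sum and the half-difference of $H(u_{k,\pm})$ are
\begin{gather*}
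\tfrac1e-\tfrac\epsilon{2e}a_k^2+O(\epsilon^2),\\
\tfrac{\epsilon^{3/2}}e\Bigl(\tfrac13a_k^3-\bigl(\tfrac{eK}2+y_k\bigr)a_k\Bigr)+O(\epsilon^{5/2}).
\end{gather*}
The matrix $\bC^T$ acts on half-differences as $-(1-\epsilon K)I-\epsilon J$. On half-sums it preserves the mean and multiplies deviations from it by $1-\epsilon K$. Thus \eqref{eq:scaled} followed by $S$ is
\begin{align*}
a_k^+&=a_k+\epsilon\Bigl((Ja)_k+\tfrac2e\bigl(y_ka_k-\tfrac13a_k^3\bigr)\Bigr)+O(\epsilon^2),\\
y_k^+&=y_k-\epsilon K\Bigl(y_k+\tfrac1{2e}\bigl(a_k^2-\tfrac1N|a|^2\bigr)\Bigr)+O(\epsilon^2).
\end{align*}
The choice of $\gamma$ has cancelled $K$ from the first line. The square of this map is $\bbf^2$, so the displayed field is realized as $\epsilon\to0$, with $\tau=2\epsilon$. Condition (b) of Definition~\ref{def:real} is automatic, since $(a,y)$ are coordinates on the whole hyperplane. By Lemma~\ref{lem:closure}\,ii), the field
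\begin{equation}\label{eq:amp}
\dot a=Ja+Q(a),\qquad Q_k(a)=-\beta a_k^3+\frac{|a|^2a_k}{e^2N},
\end{equation}
is realized for every $N$ and $J$, where $\beta=\frac1{e^2}+\frac2{3e}$.

\emph{Step 2: linear plus homogeneous cubic fields.} Let $J_0$ be a $d\times d$ matrix and $Z$ a homogeneous cubic field on $\mR^d$. Cubes of linear forms span the cubic forms, so
\[
Z(x)=-\beta\sum_{j=1}^Nw_j(v_j^Tx)^3
\]
for some $v_j,w_j\in\mR^d$. Appending the two pairs $(v,w)$ and $(2v,-w/8)$ leaves $Z$ unchanged and adds $\frac34wv^T$ to $\sum_jw_jv_j^T$. We may therefore arrange $WV=I$, where $V$ has rows $v_j^T$ and $W$ has columns $w_j$.

In \eqref{eq:amp} take $J=VJ_0W-K(I-VW)$, and write $a=Vx+y$ with $y\in\ker W$. Then
\begin{align*}
\dot x&=J_0x+WQ(Vx+y),\\
\dot y&=(I-VW)Q(Vx+y)-Ky .
\end{align*}
By Lemma~\ref{lem:closure}\,ii), the field $J_0x+Z(x)+|Vx|^2x/(e^2N)$ is realized. Appending pairs $(0,0)$ increases $N$ and changes nothing else. In the limit, $J_0x+Z(x)$ is realized.

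\emph{Step 3: all fields.} Let $X$ be polynomial of degree at most three, and let $Z(x,s)$ be its cubic homogenization, so that $Z(x,1)=X(x)$. By Step 2, the system
\[
\dot x=Z(x,s),\qquad \dot s=\tfrac K2(s-s^3)
\]
is realized. Put $s=1+\delta y$ and let $\delta\to0$. The limit is $\dot x=X(x)$, $\dot y=-Ky$, so $X$ is realized by Lemma~\ref{lem:closure}.

Suppose that polynomial fields of degree at most $q\ge3$ are realized in every dimension, and let $X$ have degree $q+1$. We lower the degree by the usual device of treating monomials as new variables. Write $X(x)=\hat X(x,\psi(x))$, with $\psi(x)=(x_ix_j)_{i\le j}$ and $\deg\hat X\le q$. The system $\dot x=\hat X(x,y)$, $\dot y=-K(y-\psi(x))$ has degree at most $q$, so Lemma~\ref{lem:closure}\,ii) realizes $X$. By induction all polynomial fields are realized. They are $C^1$-dense on compact sets, which completes the proof.
\end{proof}

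\begin{remark}
Although the uniform distribution is the only fixed point on these networks, any number of attracting $2$-cycles can coexist. To see this, realize $\dot x=\sin x$ on a long interval. Each sink gives a fixed point of $\bbf^2$, and at most one of these is fixed by $\bbf$. By (b), the only backward orbit near such a point is the constant one, which by compactness implies asymptotic stability.
\end{remark}

\section{The repelling DeGroot--Friedkin model}\label{sec:lin}

For the linear rule, the range $\frac12<\gamma\le1$ is left to a case-by-case analysis in \cite[Section IV-B]{source}. It has a uniform answer.

\begin{prop}
Let $r(x)=1-\gamma x$ with $0<\gamma\le1$, and let $\bC$ be primitive. Every orbit converges exponentially fast to the distribution with entries $\sqrt{c_i}/\sum_j\sqrt{c_j}$.
\end{prop}

\begin{proof}
Here $h(y)-h(x)=(y-x)(1-\gamma(x+y))$, so \eqref{eq:rank} holds and Theorem~\ref{thm:stab} applies. The formula for the limit follows from $g(x)=\gamma x^2$, as in \cite{source}.
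\end{proof}

\begin{remark}
The new ranges cannot be reached by showing that $\bbf$ is $\ell_1$-contractive. For both rules $g'(0)=0$. Suppose $C_{11}=C_{12}=0$. The Jacobian at the first vertex of the simplex then multiplies the $\ell_1$-norm of $(1,-1,0,\ldots,0)^T$ by $g'(1)$ whenever $g'(1)>1$. This happens exactly when $\gamma>1$ in \eqref{eq:exp} and $\gamma>\frac12$ in \eqref{eq:lin}.
\end{remark}

\section{Concluding remarks and open questions}\label{sec:concl}

For a repelling rule with log-concave outflow, stability on all networks is decided by comparing two states. The linear rule always passes this test, and the exponential rule passes it exactly when $\gamma\le2$. For larger gains, a unique equilibrium and a positive, balanced network are compatible with chaos and, in the sense of Definition~\ref{def:real}, with any smooth flow.

We have not determined the infimum of the gains at which the exponential model has positive entropy on some network. Proposition~\ref{prop:exp} and Theorem~\ref{thm:chaos} place it in $[2,4]$. The gain used in Theorem~\ref{thm:univ} grows with the size of the network, and it would be interesting to know whether a bounded gain suffices. Finally, our chaotic networks are not reversible. We do not know whether reversibility excludes chaos.

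\begin{thebibliography}{99}

\bibitem{source} Z. Askarzadeh, R. Fu, A. Halder, Y. Chen, and T. T. Georgiou, ``Stability theory of stochastic models in opinion dynamics,'' arXiv:1706.03158, 2017.

\bibitem{jia} P. Jia, A. MirTabatabaei, N. E. Friedkin, and F. Bullo, ``Opinion dynamics and the evolution of social power in influence networks,'' \emph{SIAM Review}, vol. 57, 2015.

\bibitem{xu} Z. Xu, J. Liu, and T. Ba\c{s}ar, ``On a modified DeGroot--Friedkin model of opinion dynamics,'' in \emph{Proc. American Control Conference}, 2015.

\bibitem{kolokoltsov} V. N. Kolokoltsov, \emph{Nonlinear Markov Processes and Kinetic Equations}. Cambridge University Press, 2010.

\bibitem{butkovsky} O. A. Butkovsky, ``On ergodic properties of nonlinear Markov chains and stochastic McKean--Vlasov equations,'' \emph{Theory Probab. Appl.}, vol. 58, 2014.

\bibitem{shchegolev} A. A. Shchegolev, ``A new rate of convergence estimate for homogeneous discrete-time nonlinear Markov chains,'' \emph{Random Oper. Stoch. Equ.}, vol. 30, 2022.

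\bibitem{hsu} S.-P. Hsu, ``Cross-Sarymsakov conditions for ergodicity of nonlinear Markov chains,'' arXiv:2612.09423, 2026.

\bibitem{skardal1} P. S. Skardal and S. Adhikari, ``Dynamics of nonlinear random walks on complex networks,'' \emph{J. Nonlinear Sci.}, vol. 29, 2019.

\bibitem{skardal2} P. S. Skardal, ``Quasi-periodic dynamics and a Neimark--Sacker bifurcation in nonlinear random walks on complex networks,'' \emph{Phys. Rev. E}, vol. 101, 012307, 2020.

\bibitem{chitrakar} D. Chitrakar and P. S. Skardal, ``Chaos in nonlinear random walks with nonmonotonic transition probabilities,'' \emph{Phys. Rev. Research}, vol. 3, 043189, 2021.

\bibitem{polacik} P. Pol\'a\v{c}ik, ``High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations,'' \emph{J. Differential Equations}, vol. 119, 1995.

\bibitem{vakulenko} S. A. Vakulenko, ``Dissipative systems generating any structurally stable chaos,'' \emph{Adv. Differential Equations}, vol. 5, 2000.

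\bibitem{hps} M. W. Hirsch, C. C. Pugh, and M. Shub, \emph{Invariant Manifolds}. Springer, 1977.

\bibitem{nipp} K. Nipp and D. Stoffer, \emph{Invariant Manifolds in Discrete and Continuous Dynamical Systems}. European Mathematical Society, 2013.

\bibitem{ctz} M. J. Capi\'nski, D. Turaev, and P. Zgliczy\'nski, ``Computer assisted proof of the existence of the Lorenz attractor in the Shimizu--Morioka system,'' \emph{Nonlinearity}, vol. 31, 2018; arXiv:1711.10404.

\bibitem{ts} D. V. Turaev and L. P. Shilnikov, ``Pseudohyperbolicity and the problem on periodic perturbations of Lorenz-type attractors,'' \emph{Doklady Mathematics}, vol. 77, 2008.

\bibitem{saghin} R. Saghin, ``Volume growth and entropy for $C^1$ partially hyperbolic diffeomorphisms,'' \emph{Discrete Contin. Dyn. Syst.}, vol. 34, 2014.

\bibitem{kkst} E. Karatetskaia, A. Kazakov, K. Safonov, and D. Turaev, ``Analytic proof of the emergence of new type of Lorenz-like attractors from the triple instability in systems with $\mathbb Z_4$-symmetry,'' arXiv:2408.06066, 2024.

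\end{thebibliography}

\end{document}
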